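\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Enn}{\mathbb{N}}
\newcommand{\Zee}{\mathbb{Z}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\hgt}{ht}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The limits of automatic proof for a family of greedily-defined integer sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shallit used finite automata to prove properties of the greedy sequences of
Quet, of Venkatachala, and of Avdispahi\'c \& Zejnulahi, and placed them in an
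infinite family $A_k$. We determine, for every quantifier prefix, whether such
proofs can be automated for all $k \geq 1$ at once. For each fixed $k$, the
first-order theory of $A_k$ with addition is decidable. It is also decidable
whether an identity in one variable, built from $A_k$, addition and truncated
subtraction, holds for every $k$. This is best possible. The same question for
identities in two variables is undecidable, and so is the question of whether
an equation in one unknown has a solution for every $k$.
\end{abstract}

\section{Introduction}

Write $\Enn = \{0,1,2,\ldots\}$, and fix $k \in \Enn$. The sequence $A_k$ begins
with $A_k(n) = n$ for $0 \leq n \leq k$ and continues greedily. For $n > k$ we
take $A_k(n)$ to be the smallest element of $\Enn$ for which
\begin{itemize}
\item[(a)] $A_k(n)$ differs from all earlier terms;
\item[(b)] $n+k$ divides $A_k(k+1) + \cdots + A_k(n)$.
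\end{itemize}
The quotients form a second sequence
$$ B_k(n) = \frac{1}{n+k}\bigl(A_k(k+1) + \cdots + A_k(n)\bigr), $$
where we set $B_k(n) = 0$ for $n \leq k$. Some values appear in Table~\ref{tab1}.

\begin{table}[H]
\begin{center}
\begin{tabular}{c|ccccccccccccccc}
$n$ & 0&1&2&3&4&5&6&7&8&9&10&11&12&13&14\\
\hline
$A_2(n)$ & 0&1&2&5&7&9&3&12&4&15&17&6&20&22&8\\
$B_2(n)$ & 0&0&0&1&2&3&3&4&4&5&6&6&7&8&8\\
\hline
$A_3(n)$ & 0&1&2&3&7&9&11&13&4&16&5&19&6&22&24\\
$B_3(n)$ & 0&0&0&0&1&2&3&4&4&5&5&6&6&7&8
\end{tabular}
\end{center}
\caption{The sequences $A_k$ and $B_k$ for $k = 2,3$.}
\label{tab1}
\end{table}

Shallit \cite[\S 6.2]{Shallit:2023} introduced this family, following a
suggestion of Avdispahi\'c. (We have indexed (b) so that it agrees with the table
of values in that paper.) The pair $(A_0,B_0)$ is the pair $(f,h)$ of Venkatachala
\cite{Venkatachala}, the sequence $A_1$ is that of Avdispahi\'c \& Zejnulahi
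\cite{AZ}, and there is one more member $A_{-1}$, due to Quet. Shallit guessed
and verified Fibonacci automata for these three. Once that is done, the
theorem-prover {\tt Walnut} settles any first-order assertion about them, such
as $f(f(n)) = n$, or $h(h(n)) + h(n+1) = n+2$ for $n \geq 1$.
Dekking \cite{Dekking} treated $A_0$ and $A_1$ by means of the Wythoff
sequences, and in 2026 Mart\'inez \& Malaina \cite{MM} analyzed another
perturbation of $A_0$. All of this work deals with one sequence at a time.

Can a machine prove theorems about all the $A_k$ simultaneously? There is an
encouraging precedent: Hieronymi et al.\ \cite{Sturmian} showed that the
first-order theory common to all Sturmian words, with addition, is decidable.
For the $A_k$ we find exactly which quantifier prefixes allow a decision
procedure.

A {\it term\/} is built from variables and the constants $0,1,k$, using $+$, the
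truncated subtraction $x \monus y = \max(x-y,0)$, and the symbols $A$ and $B$,
which stand for $A_k$ and $B_k$ and may be nested. A {\it sentence\/} is a prefix
of quantifiers ranging over $\Enn$, followed by a Boolean combination of
equations and inequalities between terms in the quantified variables. Thus the
two identities above have prefix $\forall$, injectivity has prefix
$\forall\forall$, and surjectivity has prefix $\forall\exists$.

\begin{theorem}
Consider the problem of deciding whether a given sentence with prefix $\pi$ is
true for every $k \geq 1$.
\begin{itemize}
\item[(a)] For $\pi = \forall$ the problem is decidable.
\item[(b)] For $\pi = \forall\forall$ it is undecidable.
\item[(c)] For $\pi = \exists$ it is undecidable.
\end{itemize}
Parts (b) and (c) hold even if the prefix is followed by a single equation
in which the symbols $k$ and $B$ do not occur. For every nonempty prefix other
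than $\forall$, the problem is $\Pi^0_1$-complete.
\label{main}
\end{theorem}

No single sequence is responsible for the undecidability: we show in
Section~\ref{sec2} that each $A_k$ has a Fibonacci automaton.
Part (a) is proved in Section~\ref{sec3}. Section~\ref{sec4} develops the tools
for the lower bounds, Sections~\ref{sec5} and \ref{sec6} prove (b) and (c), and
Section~\ref{sec7} proves the remaining claims. None of the proofs depends on a
machine computation.

Arithmetic with a parameter has been studied in other settings. Bogart,
Goodrick \& Woods \cite{BGW} handled linear inequalities whose coefficients are
polynomials in an integer parameter; for part (a) we need Fibonacci numbers as
coefficients instead. Kaszycki, Mansutti \& Starchak \cite{KMS} encoded counter
machines in an extension of B\"uchi arithmetic whose base is a parameter. There,
multiplication by the parameter and a digitwise operation belong to the
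language, whereas here we must extract everything from the greedy sequence.

\section{Automata for the parameterized sequences}
\label{sec2}

From now on $k \geq 1$. Let $\varphi = (1+\sqrt5)/2$, and let $F_j$ be the
Fibonacci numbers, with $F_0 = 0$ and $F_1 = 1$. For $j \geq 2$ put
$$ I_j = [kF_{j+1}, kF_{j+2}], \qquad \rho_j = F_{j-1}/F_j \in [1/2,1]. $$
Let $Q \colon [2k,\infty) \to [k,\infty)$ be the function that is affine on every
$I_j$ and has $Q(kF_{j+1}) = kF_j$ for $j \geq 2$. Cassini's identity
$F_{j-1}F_{j+1} - F_j^2 = (-1)^j$ gives
\begin{equation}
Q(x) = \frac{F_{j-1}x - (-1)^j k}{F_j} \qquad (x \in I_j).
\label{Qdef}
\end{equation}
The map $x \mapsto x + Q(x)$ sends $I_j$ affinely onto $I_{j+1}$, and $Q$ sends it
back. Hence
\begin{equation}
Q(x+Q(x)) = x \quad (x \geq 2k), \qquad Q(x) + Q(Q(x)) = x \quad (x \geq 3k).
\label{Qid}
\end{equation}
For integers $N \geq 2k$ define $M(N) = \lceil Q(N) \rceil$.

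\begin{theorem}
The sequence $A_k$ is a permutation of $\Enn$. We have $B_k(n) = M(n+k) - k$
for $n \geq k$, and for $n > k$ we have
$$ A_k(n) = \begin{cases}
B_k(n), & \text{if $B_k(n) = B_k(n-1)$;}\\
B_k(n) + n + k - 1, & \text{otherwise.}
\end{cases} $$
\label{closed}
\end{theorem}

\begin{proof}
Put $b(n) = M(n+k) - k$ for $n \geq k$. Since the slopes of $Q$ lie in $[1/2,1]$,
each difference $b(n) - b(n-1)$ is $0$ or $1$. We call $n$ {\it flat\/} or
{\it rising\/} accordingly. No two consecutive integers are flat. Define $a(n) = n$
for $n \leq k$, and
$$ a(n) = (n+k)b(n) - (n+k-1)b(n-1) \qquad (n > k). $$
So $a(n) = b(n-1)$ if $n$ is flat, and $a(n) = b(n-1) + n + k$ if $n$ is rising.

We first show that $a$ is a permutation. Let $P = Q^{-1}$, and for integers
$V \geq k$ let $L(V) = \lfloor P(V) \rfloor$, the largest $N$ with $M(N) = V$. The
numbers $a(n)+k$ are
\begin{itemize}
\item for $n \leq k$, the integers in $[k,2k]$;
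\item for rising $n$, the elements of $\mathcal{R} = \{U + L(U) + 1 : U \geq k\}$,
which all exceed $3k$;
\item for flat $n$, the integers $V > k$ with $L(V) - L(V-1) = 2$.
\end{itemize}
There are no repetitions within a class. Now $L(V) - L(V-1)$ equals $1$ for
$k < V \leq 2k$, and equals $2$ for $2k < V \leq 3k$. For $V \geq 3k$, write
$V = u + P(u)$ with $u \geq k$ real. By Eq.~\eqref{Qid} we have
$P(V) = u + 2P(u) = 2V - u$, and so
$$ L(V) = 2V - \lceil u \rceil = 2V - k - \#\{U \geq k : U + L(U) + 1 \leq V\}. $$
Thus for $V > 3k$ we have $L(V) - L(V-1) = 2$ exactly when $V \notin \mathcal{R}$.
The three classes therefore partition the integers $\geq k$.

Now let $n > k$ and suppose that $A_k(i) = a(i)$ for $i < n$. Then
$\sum_{k<i<n} A_k(i) = (n+k-1)b(n-1)$, and $0 \leq b(n-1) < n+k$. So the two
smallest numbers satisfying the divisibility condition are $b(n-1)$ and
$b(n-1)+n+k$. The value $a(n)$ is one of them, and it is unused. If it is the
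larger, then $a(i) \geq b(i) > b(n-1)$ for all $i \geq n$; as $a$ is onto, the
smaller has already been used. Hence $A_k(n) = a(n)$, and $B_k(n) = b(n)$.
\end{proof}

A relation on $\Enn$ is {\it Fibonacci-synchronized\/} if a finite automaton
accepts the Zeckendorf representations of its tuples, read in parallel. We use
the following standard facts \cite{Shallit:2022}. Addition, order, the graph of
$n \mapsto \lfloor n\varphi \rfloor$, and the set of pairs $(F_j,F_{j+1})$, with or
without a parity condition on $j$, are synchronized. First-order definitions
from synchronized relations effectively yield synchronized relations, and
first-order sentences about them are decidable.

\begin{corollary}
Given $k \geq 1$, one can compute Fibonacci automata for $A_k$ and $B_k$, and hence
decide any sentence for that $k$.
\label{fixed}
\end{corollary}

\begin{proof}
Every $N \geq 2k$ has the form $kF_{j+1} + cF_j + r$, where $j \geq 2$,
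$0 \leq c < k$ and $0 \leq r < F_j$. Then
$M(N) = kF_j + cF_{j-1} + \lceil r\rho_j \rceil$. If $r > 0$, the distance from
$r\rho_j$ to $\Zee$ is at least $1/F_j$, while
$|r\rho_j - r/\varphi| = r\varphi^{-j}/F_j < 1/F_j$. So
$\lceil r\rho_j \rceil = \lceil r/\varphi \rceil$. For fixed $k$, a disjunction over
$c$ now defines $M$ from the relations listed above.
\end{proof}

\section{Statements in one variable}
\label{sec3}

Two observations lie behind Theorem~\ref{main}(a). The first is that terms in one
variable meet only boundedly many of the intervals $I_j$.

\begin{lemma}
Given finitely many terms in one variable $n$, one can compute an integer $D$
with the following property. For all $k \geq 1$ and $n \geq 0$ there is a positive
multiple $j$ of $4$ such that, for each of the terms with value $\tau \geq k$, we
have $\tau + k \in I_i$ for some $i \in [2,D] \cup [j,j+D]$.
\label{scale}
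\end{lemma}

\begin{proof}
We have $|Q(x) - x/\varphi| \leq k$ at the endpoints of each $I_j$, and hence
everywhere. By Theorem~\ref{closed}, $B_k(x)$ is within $3k$ of $x/\varphi$, and
$A_k(x)$ is within $4k$ of $x/\varphi$ or of $\varphi x$. By induction on terms we
can therefore compute a finite set $\Gamma \subset \Zee[\varphi]$ and a constant $C$
such that each value $\tau + k$ is within $Ck$ of $\gamma n$ for some
$\gamma \in \Gamma$. (This $\gamma$ may depend on $k$ and $n$.)

If $|\gamma| n \leq 2Ck$, then $\tau + k \leq 3Ck$. Otherwise
$|\gamma| n/2 \leq \tau + k \leq 2|\gamma| n$. So for a computable $C'$, all the
values $\tau + k$ lie in $[0,C'k] \cup [n/C', C'n]$. Since $F_{i+2} \geq 2F_i$, the
first interval meets $I_i$ only for bounded $i$, and the second meets boundedly
many consecutive $I_i$. Both bounds are computable from $C'$.
\end{proof}

The second observation is that multiplication by $F_j$, for variable $j$, becomes
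accessible to automata when Zeckendorf representations are cut into a bounded
number of blocks of length $j$. This is related in spirit to the folded
representations of Frougny \& Sakarovitch \cite{FS}.

\begin{proposition}
Consider a finite system of linear inequalities in integer unknowns, whose
coefficients and constant terms are given integer linear combinations of $1$,
$F_j$ and $F_{j+1}$. It is decidable whether the system has a solution for some
positive multiple $j$ of $4$.
\label{ilp}
\end{proposition}

\begin{proof}
Put $j = 2h$, so that $h$ is even, and put $\omega = \varphi^j$. For
$\gamma \in \Zee[\varphi]$ let $\gamma'$ denote its conjugate, and let
$\hgt(\gamma) = \max(|\gamma|,|\gamma'|)$. Note that $\omega' = \omega^{-1}$.

If an integer system in $d$ unknowns has an integer solution, then it has one
with entries at most $(d+1)\Delta$ in absolute value, where $\Delta$ is the largest
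absolute value of a subdeterminant of the augmented matrix
\cite[Thm.~17.1]{Schrijver}. So we can compute $c$, independent of $j$, such that
it suffices to consider unknowns with $|x| < F_{cj}$.

Write such an $x$ as $\pm\sum F_i$, with distinct indices $2 \leq i < cj$. Write
each index as $i = mj + r$ with $-h \leq r < h$, and let
$\alpha_m = \pm\sum \varphi^r$, summed over the indices with that value of $m$.
Binet's formula gives
\begin{equation}
\sqrt5\, x = \sum_{m=0}^{c} (\alpha_m \omega^m - \alpha_m' \omega^{-m}),
\qquad \alpha_m \in \Zee[\varphi], \quad \hgt(\alpha_m) \leq 3\varphi^h,
\label{blocks}
\end{equation}
since $\sum_{r \leq h} \varphi^r = \varphi^{h+2}$. Conversely, every choice of
$\alpha_m \in \Zee[\varphi]$ in Eq.~\eqref{blocks} gives an integer $x$. We take the
$\alpha_m$, subject to the stated bound, as our new unknowns.

We have $\sqrt5 F_j = \omega - \omega^{-1}$ and
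$\sqrt5 F_{j+1} = \varphi\omega - \varphi'\omega^{-1}$. After multiplication by
$5\omega^{c+1}$, each inequality therefore takes the form
\begin{equation}
\sum_{m=0}^{e} \gamma_m \omega^m \geq 0,
\qquad \gamma_m \in \Zee[\varphi], \quad \hgt(\gamma_m) \leq K\varphi^h.
\label{sign}
\end{equation}
Here the $\gamma_m$ are $\Zee$-affine functions of the new unknowns. These
functions, and the integers $e$ and $K$, are computable and independent of $j$.

Represent $a + b\varphi$ by the pair $(a,b)$, and integers by differences of natural
numbers. Addition, conjugation and multiplication by a fixed element of
$\Zee[\varphi]$ are linear in these coordinates. The sign of $a + b\varphi$ is
definable from $n \mapsto \lfloor n\varphi \rfloor$. We can also quantify over
$\varphi^h = F_{h-1} + F_h\varphi$ for even $h \geq 2$, and its conjugate is
$\varphi^{-h}$. So it remains to express the inequality in Eq.~\eqref{sign} by these
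means, given the bound on the $\gamma_m$.

We use induction on $e$, for all $K$. The case $e = 0$ is a sign test. If $e \geq 1$,
then
$$ \Bigl|\sum_{m<e} \gamma_m\omega^m\Bigr| \leq 2K\varphi^h\omega^{e-1}
= 2K\varphi^{-h}\omega^e. $$
So if $|\gamma_e| > 2K\varphi^{-h}$, the whole sum has the sign of $\gamma_e$.
Otherwise $\eta = \gamma_e\varphi^h$ satisfies $|\eta| \leq 2K$ and $|\eta'| \leq K$.
Hence $\eta$ belongs to a computable finite subset of $\Zee[\varphi]$ that does not
depend on $h$. For each $\eta$ in this set we test whether
$\gamma_e = \eta\varphi^{-h}$. If so, then $\gamma_e\omega = \eta\varphi^h$, and we may
delete the leading term and replace $\gamma_{e-1}$ by $\gamma_{e-1} + \eta\varphi^h$.
The result is an instance of Eq.~\eqref{sign} with $e-1$ and $3K$ in place of $e$
and $K$.

Thus solvability is equivalent to a computable first-order sentence about
synchronized relations.
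\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
We must decide whether a quantifier-free formula $\Theta(n)$ holds for some
$k \geq 1$ and $n \geq 0$. Use Theorem~\ref{closed} and a distinction of cases to
eliminate $A$ in favor of $B$, and apply Lemma~\ref{scale} to all subterms.
Introduce an integer unknown for $k$, for $n$, and for the value of each subterm.
The operations $+$ and $\monus$ are described by Boolean combinations of linear
inequalities. We describe $y = B(\tau)$ by saying that either $\tau < k$ and $y = 0$,
or else, for some $i \in [2,D] \cup [j,j+D]$,
\begin{gather*}
kF_{i+1} \leq \tau + k \leq kF_{i+2}, \\
F_i(y+k-1) < F_{i-1}(\tau+k) - (-1)^i k \leq F_i(y+k).
\end{gather*}
By Eq.~\eqref{Qdef}, this forces $y = B_k(\tau)$, whatever $j$ is. By
Lemma~\ref{scale}, the true values satisfy all these conditions for some positive
multiple $j$ of $4$. For fixed $a$, the number $F_{j+a}$ is a fixed combination of
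$F_j$ and $F_{j+1}$, and $(-1)^{j+a} = (-1)^a$. So the disjunctive normal form
consists of finitely many systems to which Proposition~\ref{ilp} applies.
\end{proof}

\section{Dividing by Fibonacci numbers}
\label{sec4}

For the lower bounds we use a variable only to point at an interval $I_j$. All
other data will be stored in $k$.

By an {\it expression\/} we mean a difference of two terms. Comparisons of
expressions are quantifier-free formulas. If an expression $\sigma - \tau$ has value
at least $2k$, then $M(\sigma - \tau)$ is the value of the term
$B(\sigma \monus (\tau + k)) + k$. So the following condition is quantifier-free.

\begin{definition}
An integer $N \geq 4k$ is a {\it probe\/} if $M(N-k) + M(N+k) = 2M(N)$, and
$M(x) + M(M(x)) = x$ for each $x \in \{N-k,N,N+k\}$.
\end{definition}

Write $g_i(x) = \lceil \rho_i x \rceil$. Note that $|g_i(x)| \leq |x|$ for integers $x$.

\begin{lemma}
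\leavevmode
\begin{itemize}
\item[(a)] If $N$ is a probe, then $[N-k,N+k] \subseteq I_j$ for a unique $j \geq 3$,
called the {\rm index} of $N$, and $F_j \mid k$.
\item[(b)] If $j \geq 3$ and $F_j \mid k$, then $k(F_{j+1}+1)$ is a probe of index $j$.
\item[(c)] If $N$ is a probe of index $j$, then for integers $|x| \leq k$ we have
$$ g_j(x) = M(N+x) - M(N), \qquad g_{j+1}(x) = M(N + M(N) + x) - N. $$
\end{itemize}
\label{probe}
\end{lemma}

\begin{proof}
For an integer $x \geq 3k$, Eq.~\eqref{Qid} shows that $M(x) + M(M(x)) \geq x$, with
equality exactly when $Q(x) \in \Zee$. So $N \geq 4k$ is a probe if and only if
$Q(N-k)$, $Q(N)$, $Q(N+k)$ are integers in arithmetic progression. This gives (b).

The breakpoints $3k,5k,8k,\ldots$ of $Q$ are at least $2k$ apart, so $(N-k,N+k)$
contains at most one. If it contained one, then $Q$ would be convex or concave,
but not affine, on $[N-k,N+k]$, and the three values would not be in progression.
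So a probe has an index $j$. Then $k\rho_j = Q(N+k) - Q(N)$ is an integer, which
gives (a).

The first formula of (c) holds because $Q(N) \in \Zee$. The map $x \mapsto x + Q(x)$
is expanding, so the interval of radius $k$ about $N + M(N)$ lies in $I_{j+1}$. Since
$Q(N + M(N)) = N$, the second formula follows.
\end{proof}

For a constant $j_*$, a probe $N$ has index at least $j_*$ if and only if
$N \geq F_{j_*+1}k$, which is again quantifier-free. Next, put
$$ X_i = (-1)^i F_i^2, \qquad \delta_i(x) = g_i(g_i(x)) + g_i(x) - x. $$
Cassini's identity says that $\rho_i^2 + \rho_i - 1 = 1/X_i$. It follows that
\begin{equation}
0 \leq \delta_i(x) - x/X_i < 3, \qquad \text{and} \qquad
\delta_i(x) = x/X_i \ \text{ if } X_i \mid x.
\label{delta}
\end{equation}

\begin{lemma}
Let $N$ be a probe of index $j$, and let $i$ be $j$ or $j+1$. The following can be
constructed effectively, independently of $k$, $N$ and $j$.
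\begin{itemize}
\item[(a)] For each $p \in \Zee[y,z]$, an expression in $N$ that differs from
$k\,p(\rho_j,\rho_{j+1})$ by at most a computable constant. In particular, this
applies to $k/X_i^b$ for each fixed $b \geq 1$.
\item[(b)] An expression in $N$ and $x$ that equals $\delta_i(x)$ for $|x| \leq k$.
\item[(c)] For each fixed $b \geq 1$, a quantifier-free formula in $N$ and $x$ that, for
$|x| \leq k$, holds if and only if $F_i^b \mid x$.
\end{itemize}
\label{tools}
\end{lemma}

\begin{proof}
For a monomial $p$, apply $g_j$ and $g_{j+1}$ repeatedly to $k$. All arguments stay in
$[0,k]$, and each step adds less than $1$ to the error. Linear combinations give (a).
Part (b) is immediate. For (c), we have $F_i \mid x$ if and only if
$g_i(x) + g_i(-x) = 0$. In that case $g_i(x) = F_{i-1}x/F_i$, so $F_i^b \mid x$ if and
only if $F_i^{b-1} \mid g_i(x)$.
\end{proof}

\section{Statements in two variables}
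\label{sec5}

Two probes let us divide by two numbers $X_s$ and $X_t$. We will arrange for the
low-order digits of $X_t$, in base $X_s^3$, to spell out a solution of a Diophantine
system. Multiplication by $X_t$ then produces all the products needed to check it.
The idea of recovering products from congruences between large powers goes back
to work on Hilbert's tenth problem, notably by Matiyasevich \cite{Mat} and
Pheidas \cite{Pheidas}. We begin with a lifting argument of Hensel type.

\begin{lemma}
Let $s \equiv 2 \pmod{12}$ and $F = F_s$. If $R \equiv 1 \pmod F$ and $c \geq 1$,
then $F_t^2 \equiv R \pmod{F^c}$ for arbitrarily large even $t$.
\label{hensel}
\end{lemma}

\begin{proof}
Let $e = F_{s-1}$. As $3 \nmid s$ and $4 \nmid s$, we have $\gcd(F,6e) = 1$. We work in
$\Zee[\varphi]$, where $\varphi^t = F_{t-1} + F_t\varphi$. Since $s$ is even,
$\varphi^{2s} = 1 + \sqrt5 F\varphi^s \equiv 1 + eF\sqrt5 \pmod{F^2}$. Since $F$ is odd,
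the binomial theorem and induction on $i$ give
$$ \varphi^{2sdF^{i-1}} \equiv 1 + deF^i\sqrt5 \pmod{F^{i+1}} \qquad (i \geq 1,\ d \geq 0). $$
Suppose that $t \equiv 2 \pmod{2s}$ and $F_t^2 \equiv R \pmod{F^i}$; for $i = 1$ we can
take $t = 2$. Modulo $F$ we have $\varphi^t \equiv \varphi^2$, so that $F_t \equiv 1$ and
$\sqrt5\varphi^t \equiv 1 + 3\varphi$. For $t' = t + 2sdF^{i-1}$, comparing coefficients of
$\varphi$ gives
$$ F_{t'} \equiv F_t + 3deF^i, \qquad F_{t'}^2 \equiv F_t^2 + 6deF^i \pmod{F^{i+1}}. $$
Hence $F_{t'}^2 \equiv R \pmod{F^{i+1}}$ for arbitrarily large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $\Sigma$ be a finite system of equations of the forms $x_a = 1$, $x_a + x_b = x_d$
and $x_ax_b = x_d$, in unknowns $x_1,\ldots,x_r$. By the negative solution of Hilbert's
tenth problem \cite{Mat}, solvability of $\Sigma$ in $\Zee$ is $\Sigma^0_1$-complete. We
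construct a quantifier-free $\Theta(N_1,N_2)$ that holds for some $k,N_1,N_2$ if and
only if $\Sigma$ is solvable. The required sentence is then
$\forall N_1 \forall N_2\, \neg\Theta$.

\medskip\noindent{\it A system of congruences.}
Let $N_1,N_2$ be probes of indices $s,t \geq 5$. Put $X = X_s$, $Y = X_t$ and $c = 3r+3$.
Call an integer $x$ {\it small\/} if $\delta_s(x)$ is congruent to $0$, $1$, $2$ or $3$
modulo $X^{c-1}$. By Eq.~\eqref{delta}, if $x$ is congruent modulo $X^c$ to an integer
of absolute value less than $|X|$, then $x$ is small. Conversely, a small $x$ is
congruent modulo $X^c$ to an integer of absolute value at most $3|X|$.

Consider the following conditions on the $m = r^2+r+1$ unknowns $x_0$, $x_a$, $z_{ab}$,
where $1 \leq a,b \leq r$. All congruences are modulo $X^c$.
\begin{itemize}
\item[(i)] The numbers $x_1,\ldots,x_r$ and all the $z_{ab}$ are small.
\item[(ii)] $x_0 \equiv 1$ and $Yx_0 \equiv x_0 + \sum_{a=1}^r X^{3a}x_a$.
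\item[(iii)] $Yx_b \equiv x_b + \sum_{a=1}^r X^{3a}z_{ab}$ for $1 \leq b \leq r$.
\item[(iv)] The equations of $\Sigma$ hold as congruences, with $z_{ab}$ in place of
$x_ax_b$.
\end{itemize}
These conditions imply that $\Sigma$ is solvable. Indeed, replace the $x_a$ and $z_{ab}$
by representatives of absolute value at most $3|X|$. From (ii) and (iii) we get
$$ \sum_{a=1}^r X^{3a}(x_ax_b - z_{ab}) \equiv 0 \pmod{X^{3r+3}}. $$
Since $|x_ax_b - z_{ab}| \leq 9X^2 + 3|X| < |X|^3$, we find successively for
$a = 1,\ldots,r$ that $z_{ab} = x_ax_b$. The two sides of each congruence in (iv) differ
by at most $9|X|$, so they are equal.

\medskip\noindent{\it The formula.}
Let $\Psi(w_1,\ldots,w_m)$ say that each $w_i$ is divisible by $X^c$, that each $w_i/X^c$
is divisible by $Y$, and that the quotients $w_i/(X^cY)$ satisfy (i)--(iv). Every
nonconstant summand in (ii)--(iv) arises from some $w_i$ by exact divisions by $X$
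and $Y$. So by Eq.~\eqref{delta} and Lemma~\ref{tools}, we can write $\Psi$ as a
quantifier-free formula, which has the intended meaning whenever
\begin{equation}
(r+3)\bigl(\max_i |w_i| + 6\bigr) \leq k.
\label{range}
\end{equation}

We cannot quantify over the $w_i$, so we read them from $k$. By
Lemma~\ref{tools}(a), there are expressions $u_1,\ldots,u_m$ and an integer $C$ with
$|u_i - k/Y^{2i}| \leq C$. Let $\Theta$ say that $N_1$ and $N_2$ are probes of index at
least $j_*$, and that
$$ \bigvee_{|e_1|,\ldots,|e_m| \leq C+1} \Psi(u_1+e_1,\ldots,u_m+e_m). $$
Here $j_* \geq 5$ is a computable constant, large enough that Eq.~\eqref{range} holds
in every disjunct. Such a constant exists because $|u_i + e_i| \leq k/Y^2 + 2C + 1$,
and both $k$ and $|Y|$ are at least $F_{j_*}$. By the previous step, if $\Theta$ holds
for some $k,N_1,N_2$, then $\Sigma$ is solvable.

\medskip\noindent{\it Constructing $k$.}
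Conversely, let $x_1,\ldots,x_r$ solve $\Sigma$, and put $x_0 = 1$ and $z_{ab} = x_ax_b$.
Choose $s \geq j_*$ with $s \equiv 2 \pmod{12}$, so large that $X = F_s^2$ exceeds the
absolute values of all these numbers. By Lemma~\ref{hensel} there is an even
$t \geq j_*$ such that $Y = F_t^2$ satisfies
$$ Y \geq X^{2c}, \qquad Y \equiv 1 + \sum_{a=1}^r X^{3a}x_a \pmod{X^c}. $$
Conditions (i)--(iv) then hold for our $m$ numbers, and for any integers congruent
to them modulo $X^c$.

Put $W = X^{2c}Y$. For $1 \leq i \leq m$ we want $w_i$ to be congruent, modulo $W$, to
$X^cY$ times the $i$th of our numbers, and we want $w_0 \equiv 0 \pmod W$. Since
$W \leq Y^2$, we can choose positive integers $w_m,w_{m-1},\ldots,w_0$ in these classes,
in this order, with
$$ Y^2w_{i+1} \leq w_i < Y^2(w_{i+1}+1) \qquad (0 \leq i < m). $$
Take $k = w_0$. Then $F_s$ and $F_t$ divide $k$, so probes of indices $s$ and $t$ exist.
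Furthermore $w_i = \lfloor k/Y^{2i} \rfloor$, so $|w_i - u_i| \leq C+1$. Hence $\Theta$ holds.
\end{proof}

\section{One existential quantifier}
\label{sec6}

The negation of a sentence with prefix $\exists$ says that every probe passes a
test, and a probe of index $j$ can compare data at $j$ and at $j+1$. We let $j$ play
the role of time in a computation. A counter with value $c$ is stored as a real
number close to $2^{-c}/8$, a familiar device in simulations by piecewise affine
maps; compare \cite{KCG}.

Write $\nu_p$ for the $p$-adic valuation, and $\|x\|$ for the distance from $x$ to
$\Zee$. Besides $\gcd(F_i,F_j) = F_{\gcd(i,j)}$, we need four known facts.
\begin{itemize}
\item For $j > 12$, the number $F_j$ has a {\it primitive\/} prime divisor, that is, one
dividing no earlier positive Fibonacci number \cite{Carmichael}. It divides $F_i$
only if $j \mid i$.
\item If a prime $p$ divides $F_j$, where $j \geq 1$, then
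$\nu_p(F_i) \leq \nu_p(F_j) + \nu_p(2i)$ for all $i \geq 1$. This follows from Lengyel's
formulas \cite{Lengyel}: we have $\nu_2(F_i) \leq \nu_2(i) + 2$ and $\nu_5(F_i) = \nu_5(i)$,
and for any other prime $p \mid F_i$ we have $\nu_p(F_i) = \nu_p(i) + \nu_p(F_z)$, where $z$
is the least positive index with $p \mid F_z$.
\item We have $\lcm(1,\ldots,J) \leq 3^J$ \cite{Hanson}.
\item The reciprocals of the primes in a reduced residue class have a divergent sum
(Dirichlet).
\end{itemize}

The next lemma provides an integer $k$ that records a given finite computation.

\begin{lemma}
Let $S \geq 2$, $T \geq 1$ and $E = 4S+12$. For $0 \leq t \leq T$, let
$q_t \in \{1,\ldots,S-1\}$ and $y_t,y_t' \in \mathbb{R}$. For every sufficiently large
$j_0$ there is an integer $k \geq 1$ such that
\begin{itemize}
\item[(a)] $F_j^S \mid k$ for $1 \leq j < j_0$, and $F_j \nmid k$ for $j > j_0+T$;
\item[(b)] for $j = j_0+t$ with $0 \leq t \leq T$, the highest power of $F_j$ dividing $k$ is
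$F_j^{q_t}$, and
$$ \|k/F_j^{E-4} - y_t\| \leq F_j^{-3}, \qquad \|k/F_j^{E} - y_t'\| \leq F_j^{-3}. $$
\end{itemize}
\label{record}
\end{lemma}

\begin{proof}
Take $j_0 > \max(T,12)$, and let $J = j_0+T$. Put $e_j = S$ for $j < j_0$, and
$e_{j_0+t} = q_t$. Define
$$ \Lambda = \lcm(F_1^{e_1},\ldots,F_J^{e_J}), \quad \Lambda_0 = \lcm(F_1,\ldots,F_J), \quad
H = F_1 \cdots F_T, \quad R = \Lambda_0H^E. $$
We look for $k$ in the form $\Lambda(1+Rx)$.

For $j_0 \leq j \leq J$, let $G_j = \gcd(\Lambda R, F_j^E)$ and $D_j = F_j^E/G_j$. As $x$ runs
through the classes modulo $D_j$, the residue of $k$ modulo $F_j^E$ runs through all
residues congruent to $\Lambda$ modulo $G_j$. The $D_j$ are pairwise coprime. Indeed,
if $j \neq j'$ and $\nu_p(F_j) \leq \nu_p(F_{j'})$, then
$\nu_p(F_j) = \nu_p(F_{\gcd(j,j')}) \leq \nu_p(H)$, because $\gcd(j,j') \leq T$; so
$p \nmid D_j$.

By the second and third facts, the part of $\Lambda_0$ composed of primes dividing
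$F_j$ is at most $2 \cdot 3^JF_j$. Since $\Lambda R$ divides $\Lambda_0^{S+1}H^E$ and
$3 < \varphi^3$, for large $j_0$ we get
$$ G_j \leq H^E(2 \cdot 3^JF_j)^{S+1} \leq F_j^{4S+5} = F_j^{E-7}. $$
For $j = j_0+t$, choose a real $\zeta_j$ with $F_j^4\zeta_j \equiv y_t \pmod 1$ and
$|\zeta_j - y_t'| \leq F_j^{-4}$. By the Chinese remainder theorem, there is a class of $x$
modulo $\prod D_j$ for which $\|k/F_j^E - \zeta_j\| \leq F_j^{-7}$ for all $j_0 \leq j \leq J$.
This implies the two inequalities in (b).

The corresponding numbers $1+Rx$ form a residue class modulo $R\prod D_j$. It is
reduced, since every prime factor of this modulus divides $R$. The numbers $F_j/d$,
with $j \geq 1$ and $d$ a positive divisor of $\Lambda$, have a convergent sum of
reciprocals. So the class contains a prime $P$ that is not of this form. Take
$k = \Lambda P$, and note that $P \nmid \Lambda_0$.

Certainly $F_j^{e_j} \mid k$ for $j \leq J$. If $j_0 \leq j \leq J$, then $2j > J$, so a primitive
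prime divisor $p$ of $F_j$ divides no other $F_i$ with $1 \leq i \leq J$. Hence
$\nu_p(k) = e_j\nu_p(F_j)$, which completes (b). Finally, suppose that $j > J$ and
$F_j \mid k$. A primitive prime divisor of $F_j$ does not divide $\Lambda$, so it is $P$.
Then $F_j = Pd$ with $d \mid \Lambda$, contrary to the choice of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Take a two-counter machine with states $1,\ldots,S-1$, where $S \geq 3$. It starts in
state $1$ with both counters zero, and it halts in state $S-1$. In any other state it
either increments a counter, or branches according to whether a counter is zero,
decrementing the counter if it is not. Halting of such machines is
$\Sigma^0_1$-complete \cite{Minsky}. We construct a quantifier-free $\Theta(N)$ such that
the machine halts if and only if $\forall N\, \Theta$ holds for some $k$. The required
sentence is then $\exists N\, \neg\Theta$.

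\medskip\noindent{\it The tests.}
Let $\ell_i$ be the largest $e \leq S$ with $F_i^e \mid k$. This will record the state. Assign
the even exponents $b = 2S+4$ and $b = 2S+6$ to the two counters, and for either
counter put
$$ \lambda_i = k/X_i^b = k/F_i^{2b}. $$
Let $N$ be a probe of index $j \geq j_*$, and let $i \in \{j,j+1\}$. By
Lemma~\ref{tools}(c), we can test the value of $\ell_i$. We need two more kinds of test.
Below, the integer $C$ bounds the errors in the finitely many expressions that we take
from Lemma~\ref{tools}(a), and $j_*$ is a computable constant, large in terms of $C$.
Every argument passed to Lemma~\ref{tools}(b) or (c) in these two tests is
$O(k/F_j^2 + C)$, with an absolute implied constant. As $k \geq F_j$, it lies in $[-k,k]$
once $j_*$ is large.

First, for fixed rationals $r \in [0,1]$ and $\alpha > 0$, there is a {\it coarse test\/} such
that
\begin{equation}
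\|\lambda_i - r\| \leq \alpha \ \Longrightarrow\ \text{the test holds}
\ \Longrightarrow\ \|\lambda_i - r\| \leq \alpha + 1/256.
\label{coarse}
\end{equation}
To build it, let $D = 2048$, and let $v$ be an expression within $C$ of $k/X_i^{b-1}$. When
$F_j^2 \geq DC$, Eq.~\eqref{delta} shows that $\delta_i(v)$ is within $4$ of $\lambda_i$, and
that $\delta_i(Dv)$ is within $4$ of $D\lambda_i$. So we can use
$$ \bigvee_{|e| \leq 6} \bigl|\delta_i(Dv) - D(\delta_i(v) + e + r)\bigr| \leq D\alpha + 4, $$
with denominators cleared. The cases $(r,\alpha) = (\frac18,\frac1{256})$,
$(\frac18,\frac1{64})$ and $(0,\frac9{64})$ will be called the {\it start}, {\it zero\/} and
{\it range\/} tests.

Second, let $\mu$ be one of
\begin{equation}
\lambda_{j+1} - \lambda_j, \qquad 2\lambda_{j+1} - \lambda_j, \qquad \lambda_{j+1} - 2\lambda_j.
\label{moves}
\end{equation}
These correspond to leaving a counter unchanged, incrementing it, and decrementing
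it. There is a {\it fine test\/} such that
\begin{equation}
\|\mu\| \leq F_j^{-2} \ \Longrightarrow\ \text{the test holds}
\ \Longrightarrow\ \|\mu\| \leq (2C+1)F_j^{-2}.
\label{fine}
\end{equation}
Indeed, $X_j/X_{j+1} = -\rho_{j+1}^2$, so Lemma~\ref{tools}(a) gives an expression $u$ within
$C$ of $X_j\mu$. We test whether $F_j^2 \mid u+e$ for some $|e| \leq C+1$.

Since $2 < \varphi^2$, we may also require that
\begin{equation}
\sum_{j \geq j_*} (2C+1)\,2^jF_j^{-2} \leq 1/128.
\label{tail}
\end{equation}

\medskip\noindent{\it The formula.}
Let $\Theta(N)$ be the conjunction of the following statements.
\begin{itemize}
\item[(i)] If $N = k(F_{j_*+1}+1)$, then $N$ is a probe (necessarily of index $j_*$) and
$\ell_{j_*} = S$.
\item[(ii)] If $N$ is a probe of index $j \geq j_*$ and $\ell_j = S$, then either $\ell_{j+1} = S$,
or else $\ell_{j+1} = 1$ and both numbers $\lambda_{j+1}$ pass the start test.
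\item[(iii)] Suppose that $N$ is a probe of index $j \geq j_*$ and that $\ell_j$ is a
non-halting state. Consider the move from this state, where a counter is taken to be
zero exactly when its $\lambda_j$ passes the zero test. Then $\ell_{j+1}$ is the new state.
Moreover, for each counter, $\lambda_j$ and $\lambda_{j+1}$ pass the range test, and the
appropriate $\mu$ from Eq.~\eqref{moves} passes the fine test.
\end{itemize}

\medskip\noindent{\it Correctness.}
Suppose that $\forall N\, \Theta$ holds for some $k$. Recall that a probe of index $j \geq 3$
exists whenever $\ell_j \geq 1$. By (i) we have $\ell_{j_*} = S$, while $\ell_j = 0$ for all large
$j$. So by (ii) there is a $j_0 > j_*$ such that $\ell_{j_0} = 1$ and both numbers
$\lambda_{j_0}$ pass the start test.

Let $\xi_j \in (-\frac12,\frac12]$ be congruent to $\lambda_j$ modulo $1$. We claim that if the
machine runs for at least $t$ steps, and $j = j_0+t$, then $\ell_j$ is its state at time $t$,
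and each counter value $c$ at time $t$ satisfies
$$ \Bigl|2^c\xi_j - \frac18\Bigr| \leq \frac1{128} + \sum_{j_0 \leq i < j} (2C+1)\,2^iF_i^{-2}. $$
This is true for $t = 0$ by Eq.~\eqref{coarse}. Assume it for $t$, and suppose that the
machine makes another move. By Eq.~\eqref{tail} the right side is at most $1/64$. So if
$c = 0$, the zero test holds. If $c \geq 1$, then $0 < \xi_j \leq 9/128$, and the zero test fails.
Thus (iii) applies with the correct move, and $\ell_{j+1}$ is the correct state. The range
tests give $|\xi_j|,|\xi_{j+1}| < 1/6$. Hence the relevant combination in
Eq.~\eqref{moves}, formed with $\xi$ in place of $\lambda$, has absolute value exactly
$\|\mu\|$. In all three cases the quantity $2^c\xi_j$ therefore changes by at most
$2^c\|\mu\|$. Since $c \leq t \leq j$, Eq.~\eqref{fine} completes the induction. If the machine
never halted, we would have $\ell_j \geq 1$ for all $j \geq j_0$, which is impossible.

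Conversely, suppose that the machine halts at time $T$. Apply Lemma~\ref{record} with a
large $j_0 > j_*$, where $q_t$ is the state at time $t$, and $y_t,y_t'$ are the numbers $2^{-c}/8$
for the two counter values at time $t$. For the resulting $k$ there are no probes of index
greater than $j_0+T$, and $\ell_j = S$ for $j < j_0$. For $j = j_0+t$ we have $\ell_j = q_t$ and
$\|\lambda_j - 2^{-c}/8\| \leq F_j^{-3}$. By Eq.~\eqref{coarse}, the required start and range tests
hold, and the zero tests give the true answers. For each move, the relevant $\mu$
satisfies $\|\mu\| \leq 3F_j^{-3} \leq F_j^{-2}$, so it passes the fine test. Hence $\Theta(N)$ holds
for all $N$.
\end{proof}

\section{Going further}
\label{sec7}

\subsection{A single equation in the sequence alone}

\begin{proof}[Proof of the remaining claims of Theorem~\ref{main}]
We first remove $B$. By Theorem~\ref{closed},
$$ B_k(x) = \begin{cases}
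0, & \text{if $x \leq k$;}\\
A_k(x), & \text{if $x > k$ and $A_k(x) < x$;}\\
(A_k(x)+1) \monus (x+k), & \text{otherwise.}
\end{cases} $$
So the occurrences of $B$ can be eliminated, innermost first, by distinguishing cases.

Next we remove $k$. Put $d(x) = A(x+1) \monus (A(x)+x+1)$. If $x > k$ is flat, then $x+1$
is rising and $d(x) = k$. If $x > k$ is rising, then $A_k(x+1) \leq A_k(x)+2$ and $d(x) = 0$.
Also $d(x) = 0$ for $x \leq k$, since $A_k(k+1) = 2k+1$. Define the term
$$ \kappa(x) = \max\bigl(d(x+1),d(x+2),d(x+3)\bigr), $$
using $\max(u,v) = u + (v \monus u)$. Its value is always $0$ or $k$. The slopes of $Q$ on
$[3k,\infty)$ are at most $2/3$, so for $x \geq 2k$ one of $x+1,x+2,x+3$ is flat, and
$\kappa(x) = k$.

The formula $\Theta$ of Section~\ref{sec5} is false for $N_1 < 4k$. So we may replace $k$ by
$\kappa(N_1)$ in it and add the conjunct $\kappa(N_1) > 0$. The formula $\Theta$ of
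Section~\ref{sec6} is true for $N < 4k$. So we may replace $k$ by $\kappa(N)$ in it and add the
disjunct $\kappa(N) = 0$.

Every quantifier-free formula is equivalent to a single equation $\tau = 0$. Indeed,
$\sigma \leq \tau$ means $\sigma \monus \tau = 0$, the negation of $\tau = 0$ is $1 \monus \tau = 0$, and
the conjunction of $\sigma = 0$ and $\tau = 0$ is $\sigma + \tau = 0$.

Finally, the problem lies in $\Pi^0_1$ for every prefix, by Corollary~\ref{fixed}. Our two
reductions show $\Pi^0_1$-hardness for $\forall\forall$ and for $\exists$. Every nonempty prefix
other than $\forall$ contains one of these, and its other quantifiers can be left unused.
\end{proof}

\subsection{Consequences for the automaton method}

We close by ruling out two natural ways of extending the method of
\cite{Shallit:2023} to the whole family: checking sufficiently many values of $k$, and
finding one automaton that takes $k$ as an additional input.

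\begin{corollary}
\leavevmode
\begin{itemize}
\item[(a)] For two-variable identities that fail for some $k \geq 1$, no computable function of
the length of the identity bounds the least such $k$.
\item[(b)] There is no bijection between $\Enn$ and a regular language under which both
$x+y = z$ and the ternary relation $A_k(n) = y$, $k \geq 1$, are accepted by finite automata
reading their inputs in parallel.
\end{itemize}
\end{corollary}

\begin{proof}
A bound as in (a), together with Corollary~\ref{fixed}, would decide the problem in
Theorem~\ref{main}(b). A representation as in (b) would make $\Enn$, with these two
relations, an automatic structure. Such structures have decidable first-order theories
\cite{KN}, and this again contradicts Theorem~\ref{main}(b).
\end{proof}

\end{document}
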